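\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal C}
\newcommand{\Hy}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{A short proof of cluster consensus in switching networks with
static inter-cluster common influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the cluster consensus theorem of Han, Lu
and Chen. It concerns discrete-time averaging networks with self-links,
nonzero weights bounded away from zero, cluster spanning trees across
all time intervals of a fixed length, and static inter-cluster common
influence. Each cluster receives its own multiple of one scalar signal.
If the signal has bounded partial sums, the states are bounded and
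synchronize within clusters. If it is also periodic and nonzero, the
states are asymptotically periodic and the clusters generically
separate. The proof compares the trajectory with synchronized
trajectories restarted at later times, and obtains separation from a
one-line matrix identity. It uses no scrambling matrices, Hajnal
inequality, Lyapunov exponents or generic diagonalization. Under the
same network assumptions, it shows that any nonconvergent signal
separates the clusters from every initial state, provided the vector of
multipliers avoids finitely many proper subspaces.
\end{abstract}

\begin{IEEEkeywords}
Cluster Consensus, Multi-agent System, Switching Topology, Stochastic
Matrix, Lumpability
\end{IEEEkeywords}

\section{Introduction}

Repeated local averaging is one of the basic ways in which a network of
agents can come to an agreement \cite{Olf}. Each agent
$i\in\mathcal V=\{1,\dots,n\}$ holds a real number $x_i(t)$, and the
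vector of these numbers obeys
\begin{equation}
x(t+1)=A(t)x(t),\qquad t=0,1,\dots,\label{free}
\end{equation}
with stochastic matrices $A(t)$. Under standard assumptions on the
weights, all agents approach one value if the links collected over each
time interval of a fixed length contain a spanning tree
\cite{Moreau,Ren}.

In cluster consensus, agreement is wanted only inside prescribed groups.
Let $\mathcal V$ be partitioned into nonempty \emph{clusters}
$\C_1,\dots,\C_K$. Following Han, Lu and Chen \cite{HLC}, a trajectory
reaches \emph{cluster consensus} if it has three properties:
\begin{enumerate}
\item it is bounded;
\item (\emph{intra-cluster synchronization}) $x_i(t)-x_j(t)\to0$
whenever $i$ and $j$ lie in one cluster;
\item (\emph{inter-cluster separation})
$\limsup_{t}|x_i(t)-x_j(t)|>0$ whenever they lie in different clusters.
\end{enumerate}
To keep the clusters apart, an input $f_p(t)$ is fed to all members of
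$\C_p$:
\begin{equation}
x_i(t+1)=\sum_{j=1}^nA_{ij}(t)x_j(t)+f_p(t),\quad i\in\C_p.\label{model}
\end{equation}
The main case is $f_p(t)=\alpha_pu(t)$, with a scalar signal $u$ and a
vector of gains $\alpha\in\R^K$.

The main theorem of \cite{HLC}, its Theorem 4, makes the assumptions
called $\Hy_1$, $\Hy_2$ and $\Hy_3^*$ below. It says that the solutions
of (\ref{model}) are bounded if $u$ and its partial sums are bounded. If
$u$ is moreover periodic, then the solutions are asymptotically periodic
and cluster consensus is generic. Our purpose is to prove this theorem
more simply.

{\bf Related Works.}
The only earlier proof of the whole theorem known to us is the original
one, which has three stages. Synchronization comes from a lemma on
cluster-scrambling products and a cluster version of Hajnal's
inequality. The network is then reduced to a $K$-dimensional system,
using a splitting of $\R^n$ by Lyapunov exponents, an identity between a
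projection radius and a Hajnal diameter, and the construction of a
stable subspace. Finally, separation is derived by diagonalizing a
generic reduced matrix and computing the eigenvalues of the limiting
response. The continuous-time sequel \cite{HLC2} follows the same plan.
Its Corollary 2 already considers signals that need not be periodic, for
almost all initial states. Shang \cite{Shang} treats the system without
inputs by a clustered Dobrushin coefficient. His convergence results
assume undirected graphs or balanced weights, and do not cover
separation.

Several of our ingredients are classical. Common influence is the
lumpability of Markov chains \cite{KS}, as noted in \cite{HLC2}. Passing
geometric lower bounds along links is a standard device for global
consensus; see \cite{BHOT}. Counting the elements of two growing vertex
sets is the usual way to show that a matrix product is scrambling; see
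\cite[Lemma 1]{HLC}, which follows \cite{Wu}, and \cite[Lemma 6]{CFN}.
We apply such a count to two level sets of the state. Lemma
\ref{powers} is a textbook fact \cite{Horn}, also used in \cite{HLC},
and we include its proof.

{\bf Our Contributions.}
(1) One observation serves both of the first two stages. If the state is
replaced at time $s$ by a nearest synchronized state, the resulting
error solves (\ref{free}) and so never grows (Lemma \ref{restart}).
Following this error for a bounded time gives synchronization. Letting
$s\to\infty$ gives the reduction to dimension $K$, by Cauchy's
criterion. (2) The third stage is replaced by the identity
(\ref{recover}), which recovers the signal from the difference between
the responses of two clusters. (3) The conclusion becomes stronger. The
exceptional gains lie in at most $K(K-1)/2$ proper subspaces, for every
admissible reduced matrix and every nonconvergent signal. There are no
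exceptional initial states or switching sequences. No result of the
consensus literature is used in the proofs.

Section II fixes the notation and assumptions. Section III treats the
static reduced network, and Section IV proves the theorem for switching
topologies. Section V gives two examples that mark its limits, and
Section VI concludes.

\section{Preliminaries}

We write $E$ for an identity matrix, $\mathbf 1$ for the all-ones column
and $\#S$ for the size of a set $S$. The symbol $\|\cdot\|$ stands for
the maximum norm and for the matrix norm it induces. A sequence
\emph{converges} if it has a finite limit. A square matrix is
\emph{stochastic} if it is nonnegative with all row sums $1$; its norm
is then $1$. The graph of a nonnegative matrix $A$ has a link from $j$
to $i$ when $A_{ij}>0$.

\begin{definition}
A graph on $\mathcal V$ has \emph{cluster spanning trees} if every
cluster has a \emph{root}, that is, a vertex of $\mathcal V$ from which
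all vertices of that cluster can be reached.
\end{definition}

Let $P$ be the $n\times K$ matrix whose $p$th column is the indicator of
$\C_p$. The vectors $Py$, $y\in\R^K$, are those that are constant on
each cluster, and (\ref{model}) reads
\begin{equation}
x(t+1)=A(t)x(t)+Pf(t).\label{sys}
\end{equation}

\begin{definition}
A stochastic matrix $A$ has \emph{inter-cluster common influence}, with
\emph{reduced matrix} $B$, if $\sum_{j\in\C_q}A_{ij}=B_{pq}$ for all
$p,q$ and all $i\in\C_p$. Equivalently, $AP=PB$.
\end{definition}

In this case $B$ is stochastic and $B_{pp}\ge A_{ii}$ for $i\in\C_p$.
We use the following assumptions from \cite{HLC} on the stochastic
matrices $A(t)$.
\begin{itemize}
\item $\Hy_1$: For some $\gamma\in(0,1]$, all diagonal entries and all
nonzero entries of every $A(t)$ are at least $\gamma$.
\item $\Hy_2$: For some $L\ge1$ and all $t$, the graph of
$A(t)+\dots+A(t+L-1)$ has cluster spanning trees.
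\item $\Hy_3$: $A(t)P=PB(t)$ for some matrices $B(t)$.
\item $\Hy_3^*$ (static influence): $A(t)P=PB$ for a fixed matrix $B$.
\end{itemize}

Disagreement within clusters is measured by
\[
d(x)=\tfrac12\max_p\max_{i,j\in\C_p}|x_i-x_j|.
\]
Let $m_p(x)$ be the midpoint of the smallest and largest entries of $x$
on $\C_p$. Directly from the definitions,
\begin{equation}
d(x+Py)=d(x)\le\|x\|,\quad \|x-Pm(x)\|=d(x).\label{d}
\end{equation}

\begin{lemma}\label{powers}
Let $B$ be stochastic with positive diagonal, and put $D_0=E$ and
$D_k=B^k-B^{k-1}$ for $k\ge1$. Then $B^k$ converges and
$\sum_k\|D_k\|<\infty$.
\end{lemma}

{\em Proof.} Let $b=\min_pB_{pp}>0$. Since $\|B-bE\|=1-b$, every
eigenvalue $\lambda$ satisfies $|\lambda-b|\le1-b$. Hence $\lambda=1$ or
$|\lambda|<1$. The powers of $B$ are bounded, so the Jordan blocks for
$\lambda=1$ have size one. The powers of all other blocks decay
exponentially. \done

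\section{Analysis of the reduced network with static coupling matrix}

Fix a $K\times K$ stochastic matrix $B$ with positive diagonal and a
scalar signal $u$. Put
\[
Z(t)=\sum_{k=0}^{t-1}u(t-1-k)B^k,\qquad U(t)=\sum_{k=0}^{t-1}u(k).
\]
Then $Z(0)=0$, $U(0)=0$ and
\begin{equation}
Z(t+1)=BZ(t)+u(t)E=Z(t)B+u(t)E.\label{Z}
\end{equation}
Thus $Z(t)\alpha$ is the solution of $y(t+1)=By(t)+u(t)\alpha$ that
starts at zero.

\subsection{Boundedness and periodicity}

\begin{lemma}\label{response}
If $U$ is bounded, so is $Z$. If $u$ is $T$-periodic and $U(T)=0$, then
$Z(t)-Z^*(t)\to0$ for a $T$-periodic sequence $Z^*$.
\end{lemma}

{\em Proof.} Substituting $u(k)=U(k+1)-U(k)$ and summing by parts gives
\[
Z(t)=\sum_{k=0}^{t}U(t-k)D_k .
\]
The first claim follows from Lemma \ref{powers}. In the second case $U$
is $T$-periodic. Extend it periodically to all integers and set
$Z^*(t)=\sum_{k\ge0}U(t-k)D_k$. This sequence is $T$-periodic, and
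$\|Z(t)-Z^*(t)\|\le\max|U|\sum_{k>t}\|D_k\|\to0$. \done

\subsection{Inter-cluster separation}

For $p\ne q$, consider the linear subspace
\[
W_{pq}=\{\alpha\in\R^K:\ [Z(t)\alpha]_p-[Z(t)\alpha]_q
\text{ converges}\}.
\]
The union $W=\bigcup_{p<q}W_{pq}$ depends only on $B$ and $u$.

\begin{lemma}\label{proper}
If $u$ does not converge, then $W_{pq}\ne\R^K$ for all $p\ne q$.
\end{lemma}

{\em Proof.} Let $c\neq0$ be the $p$th row of $E$ minus its $q$th row.
By the second form of (\ref{Z}),
\begin{equation}
u(t)\,c=cZ(t+1)-cZ(t)B.\label{recover}
\end{equation}
If $W_{pq}=\R^K$, then the row $cZ(t)$ converges, and (\ref{recover})
forces $u$ to converge. \done

\section{Cluster consensus in networks with switching topologies}

\subsection{Restarting in the cluster consensus subspace}

Under $\Hy_3$, the range of $P$ is invariant: $Py(t)$ solves (\ref{sys})
whenever
\begin{equation}
y(t+1)=B(t)y(t)+f(t).\label{red}
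\end{equation}

\begin{lemma}\label{restart}
Assume $\Hy_3$, let $x$ solve (\ref{sys}), and fix $s\ge0$. Let $y$
solve (\ref{red}) for $t\ge s$ with $y(s)=m(x(s))$. Then $r=x-Py$ solves
(\ref{free}) for $t\ge s$, and
\[
d(x(t))=d(r(t))\le\|r(t)\|\le d(x(s)),\qquad t\ge s.
\]
\end{lemma}

{\em Proof.} The difference of two solutions of (\ref{sys}) solves
(\ref{free}), so $\|r(t)\|\le\|r(s)\|$. The rest is (\ref{d}). \done

\subsection{Intra-cluster synchronization}

\begin{theorem}\label{sync}
Assume $\Hy_1$, $\Hy_2$ and $\Hy_3$, and put $N=(n+1)L$. For any input
$f$, every solution of (\ref{sys}) satisfies
\[
d(x(t))\le(1-\gamma^N/2)^{\lfloor t/N\rfloor}\,d(x(0)).
\]
In particular, intra-cluster synchronization holds.
\end{theorem}

{\em Proof.} Fix $s$, put $\delta=d(x(s))$, and take $r$ from Lemma
\ref{restart}. For $t\ge s$, the two vectors $\delta\mathbf 1\pm r(t)$
are nonnegative and solve (\ref{free}). Define
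\[
S^\pm(t)=\{i:\ \delta\pm r_i(t)\ge\gamma^{t-s}\delta\}.
\]
Then $S^+(s)\cup S^-(s)=\mathcal V$. If $A_{ij}(t)>0$, nonnegativity and
$\Hy_1$ give $\delta\pm r_i(t+1)\ge\gamma(\delta\pm r_j(t))$. Therefore
\begin{equation}
j\in S^\pm(t),\ A_{ij}(t)>0\ \Longrightarrow\ i\in S^\pm(t+1).
\label{spread}
\end{equation}
Taking $i=j$ shows that neither set ever loses a vertex.

The number $\#S^+(t)+\#S^-(t)$ stays between $n$ and $2n$, so it
increases at most $n$ times. Hence both sets are constant on one of the
$n+1$ intervals $[s+kL,s+(k+1)L]$, $0\le k\le n$. By (\ref{spread}), no
link present in the $L$ steps of this interval leaves $S^+$ or leaves
$S^-$. By $\Hy_2$, each cluster has a root in the graph formed by these
links. The root belongs to one of the two sets, and so the whole cluster
belongs to that set.

Every cluster is thus contained in $S^+(s+N)$ or in $S^-(s+N)$. The
entries of $r(s+N)$ on that cluster all lie in
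$[-\delta+\gamma^N\delta,\,\delta]$ or all lie in
$[-\delta,\,\delta-\gamma^N\delta]$. Consequently
\[
d(x(s+N))=d(r(s+N))\le(1-\gamma^N/2)\,d(x(s)).
\]
Since $d(x(t))$ is nonincreasing by Lemma \ref{restart}, iteration gives
the bound. \done

\subsection{Cluster consensus}

A $T$-periodic signal with $U(T)=0$ is determined by the free parameters
$u(1),\dots,u(T-1)$. In \cite[Definition 5]{HLC}, cluster consensus is
called \emph{generic} if it holds for almost every triple
$(B,\alpha,u)$, with $u$ parametrized in this way, and almost every
$x(0)$.

\begin{theorem}\label{main}
Assume $\Hy_1$, $\Hy_2$ and $\Hy_3^*$, and let $f(t)=u(t)\alpha$. Every
solution $x$ of (\ref{sys}) synchronizes within clusters and has the
following properties.
\begin{enumerate}
\item If the partial sums of $u$ are bounded, then $x$ is bounded.
\item If $u$ is $T$-periodic and $U(T)=0$, then $x(t)-Pv(t)\to0$ for a
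$T$-periodic sequence $v(t)\in\R^K$.
\item If $u$ does not converge, then $W$ is a union of at most
$K(K-1)/2$ proper subspaces, and inter-cluster separation holds whenever
$\alpha\notin W$.
\end{enumerate}
In particular, for $T\ge2$ and $T$-periodic signals with $U(T)=0$,
cluster consensus is generic.
\end{theorem}

{\em Proof.} Synchronization is Theorem \ref{sync}. By $\Hy_1$, the
matrix $B$ has positive diagonal, so Lemmas \ref{powers}--\ref{proper}
apply. Let $h$ solve (\ref{free}) with $h(0)=x(0)$. Since $PZ(t)\alpha$
solves (\ref{sys}) and starts at zero,
\[
x(t)=h(t)+PZ(t)\alpha .
\]
We show that $h$ converges. Lemma \ref{restart}, with zero input, gives
\[
\|h(t)-PB^{t-s}m(h(s))\|\le d(h(s)),\qquad t\ge s.
\]
For fixed $s$, the matrix $B^{t-s}$ converges as $t\to\infty$. Hence
\[
\limsup_{t,t'\to\infty}\|h(t)-h(t')\|\le2d(h(s)).
\]
By Theorem \ref{sync}, the right side tends to zero as $s\to\infty$. So
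$h$ is a Cauchy sequence. The function $d$ vanishes at its limit, which
is therefore $P\eta$ for some $\eta\in\R^K$. We obtain
\begin{equation}
x(t)-P\big(\eta+Z(t)\alpha\big)\to0.\label{asym}
\end{equation}

Items 1 and 2 follow from (\ref{asym}) and Lemma \ref{response}, with
$v(t)=\eta+Z^*(t)\alpha$. In item 3, the subspaces are proper by Lemma
\ref{proper}. If $i\in\C_p$, $j\in\C_q$ and $\alpha\notin W_{pq}$, then
(\ref{asym}) shows that $x_i(t)-x_j(t)$ does not converge. In particular
it does not tend to zero.

For the last assertion, a periodic signal with $U(T)=0$ has bounded
partial sums and converges only if $u\equiv0$. When $T\ge2$, this is a
null set of signals. For every other such signal and every $B$, cluster
consensus holds from all initial states unless $\alpha$ lies in the null
set $W$. The set of triples with $\alpha\in W$ is Borel, being a finite
union of convergence sets of sequences of polynomials. By Fubini's
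theorem it is null. \done

\begin{remark}
Theorems \ref{sync} and \ref{main} contain Theorems 3 and 4 of
\cite{HLC}, without the graph property $\mathcal A$ assumed there.
Theorems 1 and 2 of \cite{HLC} are the case $A(t)\equiv A$, $L=1$. Two
points of reading should be recorded. First, the zero-sum condition is
printed as $\sum_{k=1}^{T-1}u(k)=0$ in Theorem 4 of the arXiv version.
We take the sum over a full period, as equation (10) of that paper does
and as bounded partial sums require. Second, $T\ge2$ is implicit there.
For $T=1$ the input vanishes, and separation can fail for all initial
states.
\end{remark}

\begin{remark}
Separation is defined pair by pair, but the argument in \cite{HLC} aims
at one phase of the period at which all clusters differ. This also
follows, at every phase. Fix the sequence $A(t)$ in Theorem \ref{main},
a period $T\ge2$, a phase $\theta$ and $p\ne q$. As $\eta$ is linear in
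$x(0)$ and $Z^*$ is linear in $u$, the difference
$v_p(\theta)-v_q(\theta)$ is a polynomial in $(x(0),\alpha,u)$. By items
2 and 3, some periodic limit $v$ has $v_p(\tau)\ne v_q(\tau)$ for some
$\tau$. Passing to the limit in (\ref{sys}) shows that $v$ solves
(\ref{red}). Since $B$ is static, $Pv(t+\tau-\theta)$ solves (\ref{sys})
for the shifted signal $u(t+\tau-\theta)$, so the polynomial is not
identically zero. There are finitely many $(p,q,\theta)$. Hence, for
almost every $(x(0),\alpha,u)$, the entries of $v(t)$ are pairwise
distinct at all times.
\end{remark}

\section{Examples}

In both examples the clusters are single agents, so $\Hy_2$ and $\Hy_3$
hold trivially. The signal is $u(t)=(-1)^t$.

\subsection{Static topology}

Pairwise distinct gains do not suffice for separation. Take
\[
A(t)\equiv B=\begin{bmatrix}1&0&0\\ 1/2&1/2&0\\ 0&1/2&1/2\end{bmatrix},
\qquad w=(E+B)^{-1}\alpha .
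\]
Then $x(t)=B^t(x(0)+w)-(-1)^tw$, and the first term tends to a multiple
of $\mathbf 1$. So agents $p$ and $q$ separate exactly when
$w_p\ne w_q$, and $W$ consists of three planes. For
$\alpha=[4,1,0]^\top$ we have $w=[2,0,0]^\top$, and agents $2$ and $3$
merge from every initial state.

\subsection{Switching weights}

Boundedness can fail if $\Hy_3^*$ is weakened to $\Hy_3$. Take $n=K=2$
and $A(t)=\mathbf 1\pi(t)$, where $\pi(t)=[1/4,\,3/4]$ for even $t$ and
$\pi(t)=[3/4,\,1/4]$ for odd $t$. The average $a(t)=\pi(t)x(t)$
satisfies $a(t+1)=a(t)+(-1)^t\pi(t+1)\alpha$. Therefore
\[
a(t+2)=a(t)+(\alpha_1-\alpha_2)/2,
\]
and every solution is unbounded when $\alpha_1\ne\alpha_2$.

\section{Conclusions}

Under common influence, a trajectory never moves farther from a
synchronized trajectory with the same input. Together with
$\Hy_1$, $\Hy_2$ and a count of two level sets, this fact yields
intra-cluster synchronization. When the influence is static, the same
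fact shows that the unforced motion converges. The long-term behavior is
then a constant plus the response $Z(t)\alpha$ of the reduced network.
Summation by parts and the identity (\ref{recover}) supply the
properties of this response that the theorem of Han, Lu and Chen
requires.

\end{document}
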